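# A Monotonicity Proof for Sample-based Stability Analysis over Unknown Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a control loop is closed over a link with an unknown packet success rate, its stability has to be judged from a finite record of transmissions. Gatsis and Pappas proposed a test for this task and bounded its probabilities of a correct and of a wrong answer at every sample size. Their proof rests on Hoeffding's inequality and on the theory of jump linear systems. In this work we prove their theorem from first principles, with the same hypotheses and constants. Specifically, we treat the success rate as a variable and multiply a binomial tail by the reciprocal of the desired bound. Each term of the product is non-increasing, as a single first derivative shows, and both guarantees follow. The argument uses no moment generating function, relative entropy bound, or optimization over an auxiliary parameter.

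## 1 Introduction

Feedback over a wireless link has to tolerate lost packets. For a linear plant and independent losses, model-based analysis gives a critical success rate above which the state remains bounded in mean square [1, 2]. A designer rarely knows the true rate, however, and must decide from channel samples on which side of the critical value it lies.

Gatsis and Pappas [3] make this decision by comparing a confidence interval with the critical rate. Their main result [3, Theorem 1] states that the test is wrong with probability at most a prescribed level. It also states that the test is correct with a probability that tends to one exponentially, at a speed set by the stability margin. Xu, Guo and Ferrari-Trecate [4] extend the approach to unknown plants. Both works quote Hoeffding's inequality [5], whose binomial case goes back to Okamoto [6]. That inequality carries all the statistical difficulty of the theorem (Remark 1), so a simpler proof of the theorem has to simplify this step.

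The classical derivation uses exponential moments [5, 7]. Mulzer [8] surveys it together with four alternatives. The closest to our work are Chen's likelihood ratio method [9] and the related encoding argument in [8, Section 3.4], which compare the probabilities of the same data under two success rates. They yield a relative entropy exponent, and a second argument, Pinsker's inequality, turns it into the quadratic exponent needed here. We keep their idea of comparing two rates but reach the quadratic exponent in one step. Differentiating a probability with respect to the Bernoulli parameter is also an established device, for example in the exponential steepness estimates of percolation theory [10, Section 2.5]. Our contribution is the shortened proof, and none of the inequalities below is new.

Specifically, we derive the critical rate from the second moment recursion (Section 2). We then prove a tail bound by monotonicity (Lemma 1) and read off the theorem of [3] (Theorem 1) and its sample complexity (Corollary 2). We compare the argument with the earlier ones in Section 4. No cited result is used in the proofs.

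## 2 Model-based Stability Threshold

The model of [3] is the switched linear system

$$
x_{k+1}=(1-\gamma_k)Ax_k+w_k ,\qquad x_k\in\mathbb R^n . \tag{1}
$$

The variables $\gamma_k\in\{0,1\}$ are i.i.d. and record packet deliveries, with success rate $q=\mathbb P(\gamma_k=1)\in[0,1]$. The disturbances $w_k$ are i.i.d. with zero mean and covariance $W\succ0$. As usual, $x_0$ has a finite second moment, and $x_0$, the channel and the disturbances are independent.

The system is called *stable* if the matrices $\Sigma_k=\mathbb E\,x_kx_k^T$ are bounded in $k$. With $\rho$ denoting the spectral radius, define the critical rate

$$
q_c=1-\frac1{\rho(A)^2},
$$

and set $q_c=-\infty$ if $\rho(A)=0$. The following standard fact identifies the correct answer of a stability test. We include the usual direct argument for completeness.

**Proposition 1.** *System (1) is stable if and only if $q>q_c$.*

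**Proof.** Let $B=\sqrt{1-q}\,A$, so that $q>q_c$ means $\rho(B)<1$. By independence,

$$
\Sigma_{k+1}=B\Sigma_kB^T+W .
$$

If $\rho(B)<1$, the powers of $B$ decay geometrically, so $\Sigma_k=B^k\Sigma_0(B^k)^T+\sum_{i<k}B^iW(B^i)^T$ is bounded. Otherwise choose a nonzero $v\in\mathbb C^n$ with $B^Tv=\lambda v$ and $|\lambda|\ge1$. Then

$$
v^*\Sigma_{k+1}v=|\lambda|^2\,v^*\Sigma_kv+v^*Wv ,
$$

and hence $v^*\Sigma_kv\ge k\,v^*Wv\to\infty$. ∎

## 3 Sample-based Stability Analysis by Monotonicity

From now on $q$ is unknown, and we observe $N\ge1$ independent channel samples with average

$$
\hat q_N=\frac1N\sum_{k=0}^{N-1}\gamma_k .
$$

To bound the probability that $\hat q_N$ is at most a level $a$, we hold $a$ fixed and move the success rate from $a$ up to $q$. The bound is trivial at the start, and a Lyapunov-type function shows that it persists. We write $[t]_+=\max\{t,0\}$.

**Lemma 1.** *For every $q\in[0,1]$ and $a\in\mathbb R$,*

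$$
\mathbb P(\hat q_N\le a)\le\exp\{-2N[q-a]_+^2\}. \tag{2}
$$

**Proof.** Assume $0\le a<q$, since otherwise the left side is $0$ or the right side is $1$. On $[a,q]$ consider the continuous function

$$
V(p)=\sum_{0\le s\le Na}\binom Ns\,p^s(1-p)^{N-s}\,e^{2N(p-a)^2}.
$$

For $a<p<q$ each term is positive, and its logarithmic derivative is

$$
4N(p-a)-\frac{Np-s}{p(1-p)}\;\le\;0, \tag{3}
$$

because $Np-s\ge N(p-a)>0$ and $p(1-p)\le\frac14$. Since $V(a)$ is a binomial probability,

$$
e^{2N(q-a)^2}\,\mathbb P(\hat q_N\le a)=V(q)\le V(a)\le1. \qquad ∎
$$

### 3.1 Guarantees for the Stability Test

The procedure of Gatsis and Pappas can be written as follows.

> **Algorithm 1** (Stability test of [3])
>
> *Input:* the matrix $A$, a level $\delta\in(0,1)$, and samples $\gamma_0,\dots,\gamma_{N-1}$.
>
> 1. Compute $\hat q_N$ and $r=\sqrt{\log(1/\delta)/(2N)}$.
> 2. If $\hat q_N-r>q_c$, return 'Stable'.
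> 3. If $\hat q_N+r<q_c$, return 'Unstable'.
> 4. Otherwise return 'Undetermined'.

Let $A_N$ be the event of a correct answer and $W_N$ the event of a wrong one. By Proposition 1, when $q>q_c$ these are the events that the output is 'Stable' and 'Unstable', respectively. When $q<q_c$ the two are exchanged. The output 'Undetermined' belongs to neither event.

**Theorem 1 (Sample-based Stability Analysis [3]).** *Let system (1) have success rate $q\in[0,1]$ with $q\ne1-1/\rho(A)^2$. For every $N\ge1$ and $\delta\in(0,1)$, Algorithm 1 run on $N$ i.i.d. samples of the channel satisfies*

$$
\mathbb P(A_N)\ge1-\exp\left\{-2N\left[\left|q-1+\frac1{\rho(A)^2}\right|-\sqrt{\frac{\log(1/\delta)}{2N}}\right]_+^2\right\} \tag{4}
$$

*and*

$$
\mathbb P(W_N)\le\delta. \tag{5}
$$

**Proof.** If $q_c=-\infty$ the output is always correct, so let $m=|q-q_c|$ be finite. If $q>q_c$, then

$$
A_N^c=\{\hat q_N\le q_c+r\},\qquad W_N=\{\hat q_N<q_c-r\}.
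$$

Lemma 1 with $a=q_c+r$ and with $a=q_c-r$ gives

$$
\mathbb P(A_N^c)\le e^{-2N[m-r]_+^2},\qquad
\mathbb P(W_N)\le e^{-2N(m+r)^2}\le e^{-2Nr^2}=\delta .
$$

If $q<q_c$, count losses instead of deliveries. The same two displays then hold with $\hat q_N,\,q,\,q_c$ replaced by $1-\hat q_N,\,1-q,\,1-q_c$, which leaves $m$ and $r$ unchanged. ∎

The sample complexity bound of [3] follows at once.

**Corollary 2 (Sample Complexity [3]).** *In the setting of Theorem 1, if $N\ge2\log(1/\delta)/(q-q_c)^2$, then $\mathbb P(A_N)\ge1-\delta$.*

**Proof.** The hypothesis says $m\ge2r$, so $\mathbb P(A_N^c)\le e^{-2Nr^2}=\delta$. ∎

**Remark 1.** Theorem 1 implies Lemma 1 in turn. Given $0\le a<q\le1$, take the scalar plant $A=(1-a)^{-1/2}$, for which $q_c=a$. Then (4) gives

$$
\mathbb P(\hat q_N\le a)\le\mathbb P(A_N^c)\le e^{-2N[q-a-r]_+^2},
$$

and letting $\delta\uparrow1$ yields (2). Every proof of the theorem therefore proves the binomial case of Hoeffding's inequality, and quoting that inequality leaves only a substitution to be done.

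## 4 Discussion

The passage from a tail bound to Theorem 1 is the same substitution as in [3]. The simplification lies in the tail bound, which [3] does not prove. To our knowledge the shortest earlier routes to (2), written out in full, are the following two.

- **Exponential moments [5].** One applies Markov's inequality to $\exp(-\lambda\sum_k\gamma_k)$ and factors the expectation by independence. One then proves Hoeffding's lemma, $\log(1-q+qe^{-\lambda})\le-\lambda q+\lambda^2/8$, by bounding a second derivative and applying Taylor's formula. Finally one optimizes over $\lambda$.

- **Likelihood ratios [9], [8, Section 3.4].** One shows that the ratio of the likelihoods under the rates $q$ and $a$ is monotone in the number of successes, evaluates it at the threshold, and sums. This gives the bound $e^{-ND(a\|q)}$, where
$$
D(a\|q)=a\log\frac aq+(1-a)\log\frac{1-a}{1-q}.
$$
One then proves Pinsker's inequality $D(a\|q)\ge2(q-a)^2$ by a separate calculus argument.

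The proofs of Chvátal and of Impagliazzo and Kabanets, as presented in [8], also end at the relative entropy bound and need the same last step. The stability argument of Steinke and Ullman presented there loses the constant $2$.

Our whole proof of Lemma 1 is about the size of that last step alone. Indeed, putting $s=Na$ in (3) and integrating over $[a,q]$ is a familiar proof of the binary Pinsker inequality. The same sign check works for all $s\le Na$ at once, so it already proves the tail bound. The separate study of the likelihood ratio and the intermediate entropy bound can therefore be dropped. The endpoints $a=0$ and $q=1$, where likelihood ratios degenerate, are covered by the continuity of $V$.

The argument can be viewed as a particularly short instance of Chen's general comparison principle [9, Theorem 1]. We do not know an earlier source for it in this form, although for so classical an inequality it may be folklore. It relies on the samples being Bernoulli, exactly as Theorem 1 assumes, and does not give Hoeffding's inequality for general bounded variables.

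## 5 Conclusions

We have given a self-contained proof of the finite-sample guarantees for the stability test of Gatsis and Pappas, for all sample sizes and all non-critical success rates. The control part of the proof is a linear recursion for the second moment. The statistical part is the sign of the derivative (3), which follows from $p(1-p)\le1/4$.
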